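# Learning Latent Variable Models from Major Values without Local Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification of discrete latent variables, and of the causal relations among them, usually rests on conditional independence among their indicators. We show that a condition on *major values* can take its place. Each indicator may depend on all latents, on earlier indicators, and on unmodeled causes, provided that its most probable value is a fixed function of a few latents and leads every other value by a margin γ > 0.

Suppose these functions are sparse, and that changing any ℓ latents changes at least dℓ major values. Then two such models with the same observed distribution agree on each major value, except with probability $(1-\gamma^2)^{d/2}$ times a polynomial in the local parameters. The bound does not depend on the number of variables. With injective tables, a subset condition, and positivity and faithfulness margins that are large relative to this bound, the latents and their causal pattern are identified without any pure indicator.

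We then consider well-separated latents with sufficiently many indicators, where each major value is an injective function of one latent. For fixed local parameters, a linear program recovers the measurement structure of n indicators in polynomial time from O(log n) samples. For bounded in-degree, $(2+o(1))\ln(1/\lambda)/\ln(1/(1-\gamma^2))$ indicators per latent are necessary and sufficient to identify causal patterns with faithfulness margin λ → 0. For fixed γ, the exponent of the running time has the optimal order among statistical query algorithms.

**Keywords:** causal discovery, latent variable model, local dependence, major value, semi-random noise

## 1. Introduction

A latent variable is known only through its indicators, so learning a latent variable model (LVM) requires some rule for deciding which dependences among the indicators are due to the latents. The usual rule is *local independence*: given the latents, the indicators are independent. It is often doubtful. A respondent's answer is affected by earlier answers, questions share wording, and diagnostic tests fail on the same patients. Assuming the wrong form of dependence can seriously bias the conclusions (Albert and Dodd, 2004).

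Most identification theory needs this rule. Silva et al. (2006) search linear models for a pure sub-model. For discrete latents, tensor methods require conditionally independent indicators or groups of indicators (Allman et al., 2009; Gu and Dunson, 2023; Chen et al., 2024). Lee and Gu (2025) and Zhang et al. (2026) dispense with pure children but retain local independence. Kivva et al. (2021) assume an oracle that supplies the mixture components.

Work that permits local dependence typically takes it to be specified (Hagenaars, 1988), sparse (Mazaheri et al., 2023), or negligible on average (Stout, 1990). Partial identification (Molinari, 2008) allows more general errors, but starts from knowing which variable each indicator measures.

Asbeh and Lerner (2016) suggested a different source of information. They call the most probable value of a variable, given its parents, its *major value*. They find latents by pairwise cluster comparison (PCC), which records the variables that change together between cluster centroids. Their analysis assumes a pure, and therefore locally independent, measurement model. They leave open the treatment of indicators that affect other indicators, and a formal analysis of the conditions for identification.

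In this study, we ask how much major values identify when purity is removed altogether. We keep only the requirement that the major value leads by a margin, whatever the other causes of the indicator do. This noise condition is a multi-valued form of those of Santha and Vazirani (1986) and Massart and Nédélec (2006), and is semi-random in the spirit of Feige and Kilian (2001).

If we knew which indicators measured which latent, a plurality vote would finish the task. The difficulty is that we do not, and dependent errors can imitate latents. They can also hide a real latent from every marginal of low order. We prove that the structure is nevertheless determined. To our knowledge, this is the first identification theorem for an unknown discrete latent causal structure that allows dense, strong dependence of unknown form among the indicators. It does not contain the results above, which need fewer indicators and no major values.

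The paper is organized as follows:

- **Section 2: Preliminaries** gives the assumptions and two basic lemmas.
- **Section 3: Identification from major values** proves that the major values are essentially unique, and derives the latents and their causal pattern.
- **Section 4: Learning by comparing local clusterings** gives the algorithm for models with one major parent per indicator.
- **Section 5: The price of local dependence** gives the lower bounds.
- **Section 6: Discussion and future research** lists limitations and open problems.
- **Appendix A** contains the longer proofs, and **Appendix B** reviews the assumptions.

## 2. Preliminaries

We observe $X=(X_1,\dots,X_n)$, with values in $[K]=\{1,\dots,K\}$; smaller alphabets are padded. The latents are $Z=(Z_a)_{a\in L}$, with $Z_a\in[k_a]$ and $2\le k_a\le k$. We write dist for Hamming distance, which is the number of ones in a PCC vector.

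**Definition 1** *A model consists of a joint distribution of $(Z,X)$ and a map $g:\prod_a[k_a]\to[K]^n$. The entries of $U=g(Z)$ are the major values. The major parents $\mathrm{mp}(j)$ of indicator $j$ are the latents on which $g_j$ depends, and $j$ is a major child of each of them.*

**Assumption 1 (margin)** *For some $\gamma\in(0,1)$ and some ordering of the indicators, almost surely*
$$P(X_j=U_j\mid Z,X_{<j})\ \ge\ P(X_j=x\mid Z,X_{<j})+\gamma\qquad\text{for all } j \text{ and all } x\ne U_j .$$

The ordering is unknown and may differ between models. For binary indicators, the assumption says that each conditional error probability is at most $(1-\gamma)/2$.

It holds, for example, in a Bayesian network in which no indicator is an ancestor of a hidden variable and every row of the table of $X_j$ favors $U_j$ by γ. The parents of $X_j$ may include all latents, all earlier indicators, and arbitrary hidden nuisance variables, because the inequality survives averaging. For the same reason, it is enough to verify the inequality given $Z$ and *all* other indicators.

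Throughout,
$$\rho=\sqrt{1-\gamma^2},\qquad \theta=\operatorname{artanh}\gamma\ge\gamma .$$
Our upper bounds use Assumption 1 only through the next lemma, which compares the major values with a rival centroid.

**Lemma 1** *Let $T$ be a set of indicators, and let $W\in[K]^T$ be a function of $Z$. Put*
$$D=\operatorname{dist}(U_T,W),\qquad S=\operatorname{dist}(X_T,W)-\operatorname{dist}(X_T,U_T).$$
*Under Assumption 1:*

1. *$E[e^{-\theta S}\mid Z]\le\rho^D$.*
2. *$S\ge\gamma D+M$, where $E[M\mid Z]=0$ and $E[e^{hM}\mid Z]\le e^{h^2D/2}$ for all real $h$.*

**Proof** Condition on $Z$. Then $S$ is the sum of the $D$ terms $Y_j=1[X_j=U_j]-1[X_j=W_j]$ with $W_j\ne U_j$. Each lies in $[-1,1]$ and has mean at least γ given $X_{<j}$.

By convexity, $e^{-\theta Y_j}\le\cosh\theta-Y_j\sinh\theta$. The conditional mean of this is at most $\cosh\theta-\gamma\sinh\theta=\rho$, and iterating gives part 1. For part 2, take $M=\sum_j(Y_j-E[Y_j\mid Z,X_{<j}])$ and apply Hoeffding's lemma to each term. ■

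To discuss causal structure, define
$$\operatorname{dep}(a,b\mid R)=\sum_{z_a,z_b,z_R}\big|P(z_a,z_b,z_R)-P(z_a,z_R)P(z_b\mid z_R)\big| .$$
The following is a discrete form of restricted strong faithfulness (Uhler et al., 2013).

**Definition 2** *A model is $(\lambda,\Delta)$-faithful if $Z$ is Markov to a directed acyclic graph (DAG) of in-degree at most Δ with the following property. Whenever $a,b$ are adjacent or have a common neighbor, and $R\subseteq L\setminus\{a,b\}$ has at most Δ elements and does not d-separate them, $\operatorname{dep}(a,b\mid R)\ge\lambda$. The pattern of the model is the Markov equivalence class of this DAG.*

**Lemma 2**

1. *Changing the distribution of $(Z_a,Z_b,Z_R)$ by $u$ in $\ell_1$ changes $\operatorname{dep}(a,b\mid R)$ by at most $4u$.*
2. *The pattern of a $(\lambda,\Delta)$-faithful model can be computed from estimates of all $\operatorname{dep}(a,b\mid R)$, $|R|\le\Delta$, that have errors below $\lambda/2$.*

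**Proof** For two distributions $P,Q$,
$$\|P_{aR}P_{b|R}-Q_{aR}Q_{b|R}\|_1\le\|P_{aR}-Q_{aR}\|_1+\|P_R-Q_R\|_1+\|P_{bR}-Q_{bR}\|_1 ,$$
which gives part 1.

Nonadjacent latents are d-separated by the parents of one of them. Hence $a,b$ are nonadjacent exactly when some $R$ has an estimate below $\lambda/2$. If they also have a common neighbor $c$, any such $R$ d-separates them, and $c$ is a collider exactly when $c\notin R$. The skeleton and these colliders determine the pattern (Verma and Pearl, 1990). ■

## 3. Identification from major values

### 3.1 The major values are essentially unique

Assumption 1 alone identifies nothing, since every distribution satisfies it with $U=Z=X$. The latents must also be measured redundantly.

**Assumption 2 (sparse redundancy)** *Each indicator has at most $q$ major parents, each latent has at most $s$ major children, and*
$$\operatorname{dist}(g(z),g(z'))\ge d\cdot\operatorname{dist}(z,z')\qquad\text{for all } z,z'.$$

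When $q=1$, the inequality says that any two states of a latent differ in at least $d$ major values. In general, it holds if each $g_j$ is injective on the configurations of $\mathrm{mp}(j)$ and each latent has at least $qd$ major children. Only $g$ is required to be sparse. The graph of probabilistic dependences may be complete.

**Theorem 1** *Let two models satisfy Assumptions 1 and 2 with parameters $\gamma,q,s,k,d$, and let them give the same distribution of $X$. Put*
$$\omega=10^5\,q^6s^5k^4\,\gamma^{-2}\rho^{\,d}.$$
*Then, under every joint distribution of $(Z,Z',X)$ that extends both models,*
$$P(U_j\ne U'_j)\le\omega\qquad\text{for every indicator } j .$$

Such a joint distribution always exists: draw $Z$ and $Z'$ independently given $X$. The two models may have different numbers of latents, different major parents, and arbitrary latent distributions. The bound holds for each indicator separately, however large $n$ is.

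The proof is in Appendix A. Where $U$ and $U'$ disagree, each model predicts that $X$ will mostly side with it, and both cannot be right. This does not yet give a bound, because the latents of one model may depend on the errors of the other. We therefore isolate a connected set of latents that the other model fails to predict. Once their values are fixed, the disagreement around them is a function of $Z$ alone, and also of $Z'$ alone. Lemma 1 then applies in both models, and we sum over connected sets as in the argument of Peierls (1936).

### 3.2 From major values to latents and their causal pattern

**Assumption 3**

1. *Each $g_j$ is injective on the configurations of $\mathrm{mp}(j)$.*
2. *For any distinct latents $a,b$, some major child of $a$ is not a major child of $b$.*
3. *Every configuration of at most $q(q+1)$ latents has probability at least β.*

The second part is the subset condition of Kivva et al. (2021), also used by Zhang et al. (2026). The counting step in the next proof adapts an idea of Kivva et al., with Theorem 1 in the role of their oracle.

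**Theorem 2** *Suppose that the two models of Theorem 1 also satisfy Assumption 3 with $\beta>(q+1)\omega$. Then, after renaming latents and states, they have the same latents, cardinalities, and major parents, and $P(Z_a\ne Z'_a)\le q\omega$ for every $a$. If both are $(\lambda,\Delta)$-faithful with $\lambda>16(\Delta+2)q\omega$, they have the same pattern.*

**Proof** Let $|J|\le q+1$. Every possible value of $U_J$ or $U_J'$ has probability at least β in its own model, whereas $P(U_J\ne U'_J)<\beta$. Thus $U_J$ and $U'_J$ have the same support.

This support has size $\prod k_a$, where $a$ ranges over $\bigcup_{j\in J}\mathrm{mp}(j)$. Inclusion–exclusion on the logarithms of these sizes gives $\sum\ln k_a$ over $\bigcap_{j\in J}\mathrm{mp}(j)$. The models therefore agree on whether $J$ has a common major parent.

The same holds for sets of any size. Indeed, a set without a common major parent has such a subset of size at most $q+1$: take one member and, for each of its major parents, a member lacking that parent. By the subset condition, the sets of major children are exactly the maximal sets having a common major parent. This matches the latents of the two models.

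Fix $a$. By the subset condition, there is a set $J$ of at most $q$ indicators whose only common major parent is $a$. Link two values in the support of $U_J$ if they agree in some coordinate. Linked values have the same state of $a$, and values that differ only through one latent $b\ne a$ are linked. The connected components thus correspond to the states of $a$, in both models. Naming the states by these components gives $Z_a=Z'_a$ whenever $U_J=U'_J$.

Finally, the two distributions of any $\Delta+2$ latents differ by at most $2(\Delta+2)q\omega$ in $\ell_1$. Lemma 2 gives the last claim. ■

## 4. Learning by comparing local clusterings

We now turn to the analogue of a multiple indicator model.

**Definition 3** *A model is simple if each indicator has exactly one major parent and $g_j$ is injective on its states. The major children of a latent form its block. A simple model is β-separated if:*

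1. *every state of every latent has probability at least β; and*
2. *$P(\pi_a(Z_a)\ne\pi_b(Z_b))\ge\beta$ for all $a\ne b$ and all injections $\pi_a,\pi_b$ of their states into a common set.*

Separation excludes very rare states and near-duplicate latents. It permits deterministic relations, such as a collider that is a function of its parents. Blocks may be arbitrarily large, and a simple model need not be pure.

An example shows what an algorithm must overcome. Arrange binary indicators in a square, with a trait $Z_a$ for each row and a nuisance factor $W_b$ for each column, all independent and uniform. Independently for each cell, let $X_{ab}$ copy $Z_a$ with probability $(1+\gamma)/2$ and copy $W_b$ otherwise. The rows are the blocks of a simple model with margin γ. Yet each column, viewed alone, is a perfect latent class model for $W_b$. To reject the columns, we must let different groupings compete for the same indicators.

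### 4.1 Local clusterings and their costs

Fix an integer $d_0$ such that
$$d_0\ge 50\gamma^{-2}\ln(4K/\gamma^2)\qquad\text{and}\qquad \beta\ge 8Kd_0^2\gamma^{-2}\rho^{\,d_0}.\tag{1}$$
Some $d_0=O(\gamma^{-2}\ln(K/(\beta\gamma)))$ satisfies (1).

**Definition 4** *A local clustering $(C,\Gamma)$ is a set $C$ of $d_0$ indicators, together with a set $\Gamma\subset[K]^C$ of $K$ centroids, any two of which differ in every coordinate. Its cost is*
$$\operatorname{cost}(C,\Gamma)=E\min_{w\in\Gamma}\operatorname{dist}(X_C,w).$$
*It is exact if $U_C\in\Gamma$ almost surely.*

Thus every PCC between its centroids consists of ones: the indicators of $C$ change together.

Let $c(C)=\sum_{j\in C}P(X_j\ne U_j)$. This quantity is unknown, but it is additive over indicators, and it is nearly the smallest cost that $C$ can have.

**Lemma 3** *Under Assumption 1 and (1), with $\varepsilon=K\rho^{d_0}/\gamma$, every local clustering satisfies*
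$$\operatorname{cost}(C,\Gamma)-c(C)\ \ge\ \tfrac{\gamma}{2}\,P(U_C\notin\Gamma)-\varepsilon .$$
*If it is exact, then $\operatorname{cost}(C,\Gamma)\le c(C)$, and the centroid nearest to $X_C$ is $U_C$ except with probability $K\rho^{d_0}$.*

### 4.2 The algorithm

Steps 1, 3, and 4 use separate samples.

1. For every set $C$ of $d_0$ indicators, find the centroids $\Gamma_C$ of least empirical cost, and call that cost $\hat c(C)$.
2. Solve the linear program
$$\text{minimize }\sum_C x_C\,\hat c(C)\quad\text{subject to}\quad x\ge0,\quad\sum_{C\ni j}x_C=1\ \text{ for all } j.\tag{2}$$
For each $j$, choose $C\ni j$ with $x_C>0$. Define $\hat U_j$ as coordinate $j$ of the centroid in $\Gamma_C$ nearest to $X_C$.
3. Put $i$ and $j$ in one block if $\hat U_i=\pi(\hat U_j)$ has frequency at least $1-\beta/2$ for some permutation π. Choose a representative $j$ of each block. The states of its latent are the values $y$ of $\hat U_j$ with frequency at least $\beta/2$. For $i$ in the block, $g_i(y)$ is the value $y'$ for which $(\hat U_j,\hat U_i)=(y,y')$ has frequency at least $\beta/2$.
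4. Estimate each latent by the state whose major values are nearest to $X$ on its whole block. Apply Lemma 2 to the empirical distribution of these estimates.

The unknown error rates contribute the same total to every feasible point of (2), so they serve as an approximate dual certificate. Dual certificates are a standard route to exact recovery in clustering (see, e.g., Awasthi et al., 2015). Here the approximation error, summed over all sets, grows with $n$. An exchange argument removes that dependence.

**Theorem 3** *Let a simple, β-separated model satisfy Assumption 1. Suppose every block has at least $d$ indicators, and let $d_0\le d$ satisfy (1).*

1. *With probability at least $1-\delta$, Steps 1–3 return the exact blocks, cardinalities, and map $g$, up to names, from*
$$O\big(d_0^6\gamma^{-2}\beta^{-2}\,[\,d_0\ln(n\,K!)+\ln(1/\delta)\,]\big)\ \text{ samples.}$$
2. *If the model is also $(\lambda,\Delta)$-faithful with $\lambda\ge32(\Delta+2)K\rho^{\,d}$, then Step 4 returns its pattern, with additional failure probability at most δ, from*
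$$O\big(\lambda^{-2}[\,K^{\Delta+2}+(\Delta+2)\ln n+\ln(1/\delta)\,]\big)\ \text{ further samples.}$$

*The running time is polynomial in $(n\,K!)^{d_0}$, $(nK)^{\Delta+2}$, and the sample size.*

The required block size does not grow with the number of latents. The algorithm also never enumerates joint configurations of the exogenous latents, which is the exponential step in the method of Asbeh and Lerner.

## 5. The price of local dependence

### 5.1 The number of indicators

The factor $\rho^d$ in Theorems 1 and 3(2) cannot be improved in its exponent. Below that scale, even the direction of a compelled edge is lost.

**Proposition 1** *Let $\gamma\in(0,1)$ and let $d\ge2$ be even. Among simple binary models with margin γ and $d$ indicators per latent:*

1. *there are two with the same observed distribution for which $P(U_j\ne U'_j)\ge\rho^d/\sqrt{8d}$ under every joint distribution; and*
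2. *there are two with the same observed distribution and the same blocks, both $\frac13$-separated and $(\rho^d/(9\sqrt d),2)$-faithful, whose DAGs are $Z_1\to Z_3\leftarrow Z_2$ and $Z_1\to Z_2\leftarrow Z_3$.*

**Theorem 4** *Fix $\gamma\in(0,1)$, $K\ge2$, $\Delta\ge2$, and $0<\beta\le1/3$. Consider simple, β-separated, $(\lambda,\Delta)$-faithful models with margin γ and any number of latents. Let $d^*(\lambda)$ be the least $d$ such that, among those with at least $d$ indicators per latent, the observed distribution determines the blocks and the pattern. Then, as $\lambda\to0$,*
$$d^*(\lambda)=\frac{2\ln(1/\lambda)}{\ln\big(1/(1-\gamma^2)\big)}+O\big(\ln\ln(1/\lambda)\big).$$

**Proof** The integer $d_0$ does not depend on λ. If $d\ge d_0$ and $32(\Delta+2)K\rho^d\le\lambda$, Theorem 3 recovers the blocks and pattern with probability above one half, so the observed distribution determines them. Conversely, Proposition 1 gives $d^*(\lambda)>d$ for every even $d$ with $\rho^d/(9\sqrt d)\ge\lambda$. Taking logarithms in both conditions gives the formula. ■

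### 5.2 The running time

A statistical query algorithm asks for expectations of functions of $X$ with values in $[-1,1]$, and receives answers that are accurate within a tolerance τ (Feldman et al., 2017). Steps 1–3 have this form. They use $(n\,K!)^{O(d_0)}$ queries, with a tolerance independent of $n$.

**Theorem 5** *For every $\gamma\in(0,1)$, there are $\alpha,\eta>0$ such that the following holds for all sufficiently large $d$ and all $n\ge2d^2$. There are a model with one latent and a family of models with two latents, all satisfying the hypotheses of Theorem 3(1) with $K=2$, $d_0=d$, and $\beta=\rho^{d/2}$, such that:*

1. *all have the same marginal on every set of at most $\alpha d$ indicators; and*
2. *any statistical query algorithm of tolerance τ that finds the number of latents with probability at least $2/3$ in each of them needs at least $\frac13\tau^2\eta^d\,(n/(2d))^{\alpha d}$ queries.*

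For fixed γ, the exponent $\Theta(\ln(1/\beta))$ of $n$ is therefore unavoidable for these algorithms. Part 1 also shows that covariances, tetrad differences, and tensors of bounded order cannot in general count the latents in this class.

## 6. Discussion and future research

We have shown that:

1. a margin and sparse redundancy determine the major values up to an exponentially small error, with no independence among the indicators;
2. under Assumption 3 and quantitative faithfulness, enough redundancy also determines the latents and their pattern;
3. separated simple models can be learned in polynomial time when the local parameters are fixed; and
4. for such models, the number of indicators needed for causal discovery is known to first order.

The constants in our bounds are large, and we have not evaluated the algorithm on data. Several problems remain open:

1. Finding an efficient algorithm in the generality of Theorem 2. Our algorithm covers only simple models.
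2. Determining the sharp number of indicators needed for the blocks alone. Theorem 4 concerns the blocks together with the pattern.
3. Determining how the exponent of the running time must depend on γ.
4. Allowing some indicators to violate the margin altogether.

## Appendix A. Proofs

### Proof of Theorem 1

Let $\varphi(U)$ be a configuration $z'$ of the second model that minimizes $\operatorname{dist}(U,g'(z'))$, with ties broken by a fixed rule. Define $\psi(U')$ symmetrically. Put
$$V=g'(\varphi(U)),\qquad V'=g(\psi(U')).$$
Then $V$ is a function of $Z$, and $V'$ is a function of $Z'$.

Call $v\in L'$ *bad* if $Z'_v\ne\varphi_v(U)$, and call $v\in L$ *bad* if $Z_v\ne\psi_v(U')$. Let
$$b=\max_vP(v\text{ is bad}),\qquad x=\max_j\max\{P(U_j\ne V_j),\,P(U'_j\ne V'_j)\}.$$
Since an indicator has at most $q$ major parents in each model,
$$P(V_j\ne U'_j)\le qb,\qquad P(V'_j\ne U_j)\le qb.\tag{3}$$

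**Step 1: bounding $x$ by $b$.** Lemma 1(2), with $T=\{j\}$ and $W=V_j$, gives
$$P(X_j=U_j)-P(X_j=V_j)\ge\gamma P(U_j\ne V_j).$$
By (3),
$$P(X_j=U_j)-P(X_j=U'_j)\ge\gamma P(U_j\ne V_j)-qb .$$
Add the symmetric inequality. The left sides cancel, and we obtain
$$x\le2qb/\gamma.\tag{4}$$

**Step 2: components of bad latents.** Form a graph on the disjoint union of $L$ and $L'$ by joining latents that share a major child. Its degrees are at most $2qs$. Fix a latent $v_0$; by symmetry, let $v_0\in L'$.

A *configuration* κ of size ℓ is a connected set $A\ni v_0$ of ℓ latents, together with a state for each member. In a graph of maximum degree $m$, at most $(em)^\ell$ connected sets of size ℓ contain a given vertex (Borgs et al., 2013). Hence there are at most $\Lambda^\ell$ configurations of size ℓ, where $\Lambda=2eqsk$.

Let $E_\kappa$ be the event that $A$ is the component of $v_0$ among the bad latents and its members have the prescribed states. Let $T$ be the set of major children of members of $A$, so that $|T|\le s\ell$. Put $D=\operatorname{dist}(U_T,U'_T)$.

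Obtain $z^\circ$ from $\varphi(U)$ by inserting the prescribed states on $A\cap L'$, and let $W=g'(z^\circ)_T$. For fixed κ, this is a function of $Z$. On $E_\kappa$, every major parent of an indicator in $T$ either belongs to $A$ or is not bad. Consequently $W=U'_T$ on $E_\kappa$. Symmetrically, there is a function $W'$ of $Z'$ with $W'=U_T$ on $E_\kappa$.

**Step 3: a component forces many disagreements.** Work on $E_\kappa$. The vectors $g'(z^\circ)$ and $V$ agree outside $T$, so the minimality of $\varphi(U)$ gives $\operatorname{dist}(U_T,V_T)\le D$. Also, $z^\circ$ differs from $\varphi(U)$ at every member of $A\cap L'$. Assumption 2 yields
$$d\,|A\cap L'|\le\operatorname{dist}(V_T,W)\le\operatorname{dist}(U_T,V_T)+D\le2D.\tag{5}$$
Symmetrically, $d\,|A\cap L|\le2D$. Thus $D\ge\max(d/2,\,d\ell/4)$.

Let $F=\{U_T\ne V_T\}$. This event is determined by $Z$, and $P(F)\le s\ell x$. Outside $F$, the first two inequalities in (5) give $D\ge d$, and hence $D\ge\max(d,\,d\ell/4)$.

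**Step 4: many disagreements are improbable.** Let $(S_1,D_1)$ be the quantities of Lemma 1 for $W$ in the first model. Let $(S_2,D_2)$ be those for $W'$ in the second. On $E_\kappa$, we have $D_1=D_2=D$ and $S_1+S_2=0$.

For any event $H$ determined by $Z$ and any $t\ge0$, the Cauchy–Schwarz inequality and Lemma 1(1) give
$$\begin{aligned}
P(E_\kappa\cap H\cap\{D\ge t\})
&\le E\big[1_H1_{D_1\ge t}\,e^{-\theta S_1/2}\cdot1_{D_2\ge t}\,e^{-\theta S_2/2}\big]\\
&\le\sqrt{P(H)\rho^t}\,\sqrt{\rho^t}=\sqrt{P(H)}\,\rho^t .
\end{aligned}$$
Each square root involves only one model, so the choice of joint distribution is irrelevant. Take $H=F^c$ and then $H=F$, and sum over configurations:
$$b\le\sum_{\ell\ge1}\Lambda^\ell\rho^{\max(d,\,d\ell/4)}+\sqrt{sx}\sum_{\ell\ge1}\sqrt\ell\,\Lambda^\ell\rho^{\max(d/2,\,d\ell/4)}.\tag{6}$$

**Step 5: solving the inequalities.** Put $y=\Lambda^4\rho^d$. Since $114(2e)^4<10^5$, it suffices to prove the bound $114q^2sy/\gamma^2$. This is trivial if $y>1/16$, so assume $y^{1/4}\le1/2$.

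The first sum in (6) is at most $y+2y$, by splitting it before $\ell=4$. The second is at most
$$\sqrt y\,\Big(\tfrac12+\sum_{\ell\ge2}\sqrt\ell\,2^{2-\ell}\Big)\le\sqrt y\,\big(\tfrac12+2\sqrt3\big)\le4\sqrt y ,$$
by Jensen's inequality. Using (4),
$$b\le3y+4\sqrt{2qsby/\gamma}\le3y+\frac b2+\frac{16qsy}{\gamma}.$$
Thus $b\le38qsy/\gamma$. By (3) and (4),
$$P(U_j\ne U'_j)\le x+qb\le3qb/\gamma\le114q^2sy/\gamma^2 .\qquad\blacksquare$$

### Proof of Lemma 3

For $w\in\Gamma$, let $S_w,D_w,M_w$ be as in Lemma 1, with $T=C$ and $W=w$. Then
$$\operatorname{cost}(C,\Gamma)-c(C)=E\min_wS_w .$$
We condition on $Z$ and distinguish two cases.

*Case 1: $U_C\in\Gamma$.* One $S_w$ is zero, so the minimum is at most zero. Every other centroid has $D_w=d_0$. For it, Lemma 1(1) gives $P(S_w\le0)\le\rho^{d_0}$ and $E(-S_w)^+\le\rho^{d_0}/\theta$. Hence $E\min_wS_w\ge-\varepsilon$. This also proves both claims about exact clusterings.

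*Case 2: $U_C\notin\Gamma$.* Put $a=\gamma d_0/5$ and $h=\gamma/5$. From $u^+\le e^{hu}/(eh)$, Lemma 1(2), and (1),
$$E(\pm M_w-a)^+\le\frac2\gamma\,e^{-\gamma^2d_0/50}\le\frac{\gamma}{2K}.\tag{7}$$
Let $w^*$ minimize $D_w$, and note that $D_{w^*}\ge1$.

If $D_{w^*}\ge d_0/4$, then
$$\min_wS_w\ge\frac{\gamma d_0}{20}-\sum_w(-M_w-a)^+ .$$
If $D_{w^*}<d_0/4$, then every other centroid has $D_w\ge d_0-D_{w^*}$, so $\gamma D_w\ge\gamma D_{w^*}+2a$. Therefore
$$\min_wS_w\ge\gamma D_{w^*}+M_{w^*}-(M_{w^*}-a)^+-\sum_{w\ne w^*}(-M_w-a)^+ .$$
Each bound subtracts $K$ terms of the form (7), and (1) implies $d_0\ge20$. Both therefore give $E\min_wS_w\ge\gamma/2$. Averaging over $Z$ completes the proof. ■

### Proof of Theorem 3

Put $\tau=\gamma\beta/(16d_0^2)$. By (1),
$$\varepsilon+2\tau\le\gamma\beta/(4d_0^2).\tag{8}$$
There are at most $(n\,K!)^{d_0}$ local clusterings, and each loss lies in $[0,d_0]$. By Hoeffding's inequality, the stated sample size makes all empirical costs accurate within τ, with probability at least $1-\delta/2$. Assume that this happens.

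**Step 1: the gap in costs.** Call $C$ *unmixed* if it lies in one block, and *mixed* otherwise.

An unmixed set has an exact clustering, obtained by extending the injections $g_j$ to permutations of $[K]$. Any inexact clustering of it misses some state of the latent, so $P(U_C\notin\Gamma)\ge\beta$.

If $C$ is mixed, take $i,j\in C$ from different blocks. The event $U_C\in\Gamma$ requires that $U_i$ and $U_j$ belong to the same centroid. The centroid to which each belongs is an injective function of its latent. Separation again gives $P(U_C\notin\Gamma)\ge\beta$.

Write $r(C)=\hat c(C)-c(C)$. By Lemma 3,
$$-\varepsilon-\tau\le r(C)\le\tau\ \ \text{(unmixed)},\qquad r(C)\ge\gamma\beta/2-\varepsilon-\tau\ \ \text{(mixed)}.\tag{9}$$
Since $\gamma\beta/2-\varepsilon-\tau>\tau$, the chosen $\Gamma_C$ is exact for every unmixed $C$.

**Step 2: an optimum of (2) uses no mixed set.** The program is feasible, by uniform weights on the $d_0$-subsets of each block. On its feasible set, the objective differs from $\sum_Cx_Cr(C)$ by a constant, and the total weight is $n/d_0$.

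Suppose a feasible $x$ gives total weight $w>0$ to mixed sets. Delete these sets. Let $u_j\in[0,1]$ be the resulting deficit at indicator $j$, so that $\sum_ju_j=d_0w$. We repair each block $B$ separately. Write $m=|B|$ and $u(B)=\sum_{j\in B}u_j$.

If $m=d_0$, then $u$ is constant on $B$, and we put $\sigma=0$. Otherwise, put
$$\sigma=\min\{1,\ d_0u(B)/(m-d_0)\}.$$
Multiply the weights of all subsets of $B$ by $1-\sigma$. The deficits become $u'_j=(1-\sigma)u_j+\sigma$, and in every case
$$u'(B)-d_0u'_j=(1-\sigma)\big(u(B)-d_0u_j\big)+\sigma(m-d_0)\ge0 .$$
The polytope $\{p\in[0,1]^B:\sum_jp_j=d_0\}$ has only 0–1 vertices. Hence $u'$ is, on $B$, a nonnegative combination of indicator vectors of $d_0$-subsets of $B$. Adding these subsets restores feasibility.

When $m>d_0$, the weight removed inside $B$ is at most
$$\sigma m/d_0\le u(B)\,m/(m-d_0)\le(d_0+1)u(B).$$
Thus the total unmixed weight removed is some $v\le d_0(d_0+1)w$, and the weight added is $v+w<2d_0^2w$. By (8) and (9), the objective changes by at most
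$$-w\Big(\frac{\gamma\beta}2-\varepsilon-\tau\Big)+(\varepsilon+\tau)v+\tau(v+w)=-\frac{\gamma\beta w}{2}+(\varepsilon+2\tau)(v+w)<0 .$$
So $x$ is not optimal.

**Step 3: blocks and states.** Every set used in Step 2 of the algorithm is unmixed and has exact centroids. By Lemma 3 and (1), $P(\hat U_j\ne U_j)\le K\rho^{d_0}\le\beta/32$.

With probability at least $1-\delta/2$, all of the at most $n^2(K!+K^2)$ frequencies in Step 3 of the algorithm are accurate within $\beta/8$. Each is then within $\beta/4$ of the corresponding probability for $U$.

For $i,j$ in one block, some π has $P(U_i=\pi(U_j))=1$. For different blocks, every such probability is at most $1-\beta$. Within a block, each pair of values of $(U_j,U_i)$ has probability either zero or at least β. All the decisions are therefore correct, which proves part 1.

**Step 4: the pattern.** Two states of a latent differ on its entire block. By Lemma 1(1), each latent is estimated wrongly with probability at most $K\rho^d$. The distribution of at most $\Delta+2$ estimates is thus within $2(\Delta+2)K\rho^d\le\lambda/16$ of the true one in $\ell_1$.

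Apply Hoeffding's inequality to the at most $2^{K^{\Delta+2}}$ events on each of the at most $n^{\Delta+2}$ sets of latents. With the stated sample size, sampling adds at most $\lambda/32$ in $\ell_1$, except with probability δ. By Lemma 2, every dependence is estimated within $3\lambda/8$, and the pattern is correct.

The time bound follows by enumeration and because (2) has at most $n^{d_0}$ variables, with costs that are empirical averages of integers. ■

### Proof of Proposition 1

Use the values $\pm1$, and put $r=(1+\gamma)/(1-\gamma)$. Let $P_\pm$ be the distribution of $d$ independent signs with mean $\pm\gamma$. Define
$$Q(x)\ \propto\ \max\{P_+(x),P_-(x)\}=(\rho/2)^d\,r^{|\sum_jx_j|/2}.$$
The normalizing constant is at most 2. The probability ν of a tie, $\sum_jx_j=0$, therefore satisfies
$$\nu\ge\tfrac12\binom d{d/2}(\rho/2)^d\ge\rho^d/\sqrt{8d}.$$

Draw the blocks independently from $Q$. Then define the latents in order. Let $Z_a$ be the sign of the sum of block $a$, and break a tie by any randomized rule that depends only on earlier latents. Set $U_j=Z_a$ for $j$ in block $a$.

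Every such rule gives a model with margin γ. To see this, suppose $P(z,x)>0$ and $x_j=-z_a$ for some $j$ in block $a$. Flipping $x_j$ multiplies $Q$ by $r$ and makes the value $z_a$ certain. All other factors of $P(z,x)$ are unchanged. So the odds of $X_j=U_j$, given $Z$ and all other indicators, are at least $r$. The observed distribution does not depend on the rule, and the same joint distribution can be generated by drawing $Z$ first and then $X$ given $Z$.

For part 1, take one block. Break ties toward $+1$ in one model and toward $-1$ in the other. The probabilities of $U_j=1$ differ by ν.

For part 2, take three blocks. Break ties in the first two by fair coins, and in the third by a sign with mean $(Z_1+Z_2+Z_1Z_2)/3$. Then
$$P(z)=\tfrac18\Big(1+\tfrac\nu3\,z_3(z_1+z_2+z_1z_2)\Big),$$
which is Markov to $Z_1\to Z_3\leftarrow Z_2$. All latents are uniform and all correlations lie in $[0,1/3]$, so the model is $\frac13$-separated.

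For signs, dep is the mean absolute conditional covariance. The covariance of $Z_1,Z_3$ is $\nu/3$. Given $Z_2=1$ it is $2\nu/3$, and given $Z_2=-1$ it is zero. The same holds with $Z_1,Z_2$ exchanged. The covariance of $Z_1,Z_2$ given $Z_3=z_3$ is $\nu z_3/3-\nu^2/9$. Every d-connected case thus has $\operatorname{dep}=\nu/3\ge\rho^d/(9\sqrt d)$.

Exchanging the roles of blocks 2 and 3 gives the second model. ■

### Proof of Theorem 5

**Matching moments.** Put $r=(1+\gamma)/(1-\gamma)$ and $\eta=1/(1+3r)$. Choose $\alpha\in(0,1)$ with $(3re/\alpha)^\alpha\le\rho^{-1/4}$, and let $t=\lfloor\alpha d\rfloor$.

Let $P_0$ be the distribution of independent error bits $\xi_j$ with mean η. Its orthonormal basis is
$$\chi_T(\xi)=\prod_{j\in T}\frac{\xi_j-\eta}{\sqrt{\eta(1-\eta)}},\qquad |\chi_T|\le(3r)^{|T|/2}.$$
On $\{0,1\}^d$, define $h(\xi)=\sum_{|T|\le t}\chi_T(\mathbf 1)\chi_T(\xi)$. It has mean 1 under $P_0$, and
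$$|h|\le(3red/t)^t\le(3re/\alpha)^{\alpha d}\le\rho^{-d/4}.$$
For large $d$, therefore, $\beta|h|\le1/2$. Define the probability distributions
$$R_+=\frac{P_0\,(1-\beta h)}{1-\beta},\qquad R=(1-\beta)R_++\beta\,\delta_{\mathbf 1}.$$
For $|T|\le t$,
$$E_R\chi_T=E_{P_0}\chi_T-\beta\chi_T(\mathbf 1)+\beta\chi_T(\mathbf 1)=E_{P_0}\chi_T.\tag{10}$$

**The models.** In every model, $Z_1$ is a uniform sign independent of ξ, and $X_j=Z_1(-1)^{\xi_j}$. In the model with one latent, $\xi\sim P_0$.

For each set $B$ of $d$ indicators, define a model in which $B$ is the block of a second latent. With probability β, let $Z_2=-Z_1$ and $\xi_B=\mathbf 1$. Otherwise, let $Z_2=Z_1$ and $\xi_B\sim R_+$. The other error bits remain independent with mean η.

When $Z_2=-Z_1$, all indicators in $B$ equal their major value. In all other cases, the odds of the major value, given the latents and all other indicators, are at least $3r\cdot\frac{1/2}{3/2}=r$. Assumption 1 therefore holds. For large $d$, the models are β-separated and (1) holds. All blocks have at least $d$ indicators. Part 1 follows from (10).

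**Counting queries.** We use the orthogonality argument of Blum et al. (1994), with the designs of Nisan and Wigderson (1994). Choose a prime $p$ with $n/(2d)\le p\le n/d$, so that $p\ge d$. Identify $dp$ of the indicators with $[d]\times\mathbb F_p$. The graphs of the polynomials of degree at most $t$ give $p^{t+1}\ge(n/(2d))^{\alpha d}$ sets $B$, any two of which share at most $t$ indicators. These sets define the family.

Let $\ell_B(\xi)=R(\xi_B)/P_0(\xi_B)-1$. By (10), $\ell_B$ involves only $\chi_T$ with $T\subseteq B$ and $|T|>t$. The functions $\ell_B$ are thus orthogonal in $L^2(P_0)$, and $\|\ell_B\|^2\le\eta^{-d}$.

For a query $f$, let $\bar f(\xi)$ be its average over $Z_1$. Its expectation in model $B$ differs from that in the model with one latent by $\langle\bar f,\ell_B\rangle$. By Bessel's inequality, this difference exceeds τ in absolute value for at most $\eta^{-d}\tau^{-2}$ sets $B$.

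Answer every query by its expectation in the model with one latent, as long as that answer is within the tolerance. For any fixed random choices of the algorithm, $N$ such answers are valid for all but $N\eta^{-d}\tau^{-2}$ members of the family. Success with probability $2/3$ in every model requires
$$N\eta^{-d}\tau^{-2}\ge p^{t+1}/3,$$
which is part 2. ■

## Appendix B. The assumptions and the effect of violating them

| Assumption | Used in | If violated |
|---|---|---|
| Positive conditional margin | Theorems 1–4 | At γ = 0, the rows and the columns in the example of Section 4 are equally valid blocks, at any size. Each indicator still agrees with its latent with probability 3/4, so that level of average accuracy is no substitute. |
| Redundancy | Theorems 1–4 | Without it, $U=Z=X$ explains every distribution. Proposition 1 quantifies the remaining ambiguity for finite $d$. |
| Subset condition | Theorem 2 | Two latents with the same major children can be merged into one. Theorem 1 is unaffected. |
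| Separation | Theorems 3–4 | A latent with $2d$ indicators can be split into two identical latents with $d$ indicators each. |
| Faithfulness margin above the scale $\rho^d$ | Patterns in Theorems 2–4 | A compelled edge can be reversed without changing the observed distribution (Proposition 1). |
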